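# Spatial correlation can remove the cost of heavy tails in high-dimensional change point testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for an $s$-sparse mean change in a $p$-variate sequence whose noise has only $\alpha\ge2$ bounded moments. For independent coordinates, Li, Chen, Wang and Yu showed that the minimax rate is polynomial in $p$, and that sparsity does not help when $\alpha\le4$. We study the model of spatial dependence that they proposed. The covariance $\Sigma$ has eigenvalues of constant order, and whitening by $\Sigma^{-1/2}$ makes the noise entries independent. We take $\Sigma$ to be known. Under Gaussian noise, all such matrices give the same rate. Under heavy tails, we show that the identity is least favourable and that a typical matrix behaves very differently.

Suppose that the eigenvalues have variance bounded away from zero. For most choices of eigenvectors, the minimax rate then equals the Gaussian rate up to constants, under two moments, for all $s$ up to a small multiple of $p$. For $\alpha\ge4$, we prove a lower bound on the rate in terms of the strength of the correlation. Typical eigenvectors attain it at every strength if $s\le p^{1/4}$ or the noise is symmetric, provided the correlation is spread over a constant fraction of the eigenvalues. Finally, for circulant covariances and fixed $s$, we find the exact exponent of $p$. It is zero for the AR(1) covariance.

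## 1 Introduction

We observe
$$X_t=\theta_t+\Sigma^{1/2}\xi_t\in\mathbb R^p,\qquad t=1,\dots,n,\tag{1}$$
where $n\ge2$. The matrix $\Sigma$ is known, and the eigenvalues of $W:=\Sigma^{-1/2}$ lie in $[\kappa,1/\kappa]$ for a constant $\kappa\in(0,1)$. Under $\mathrm H_0$, the mean $\theta_t$ is constant in time. Under $\mathrm H_1$, it equals $\mu_1$ up to some time $t_0\in[n-1]$ and $\mu_2$ afterwards, where
$$\|\mu_1-\mu_2\|_0\le s,\qquad \frac{t_0(n-t_0)}n\|\mu_1-\mu_2\|^2\ge\rho^2 .$$

**Definition 1** (Noise class). The $pn$ entries $\xi_t(j)$ are independent, with mean zero, variance one and $\mathbb E|\xi_t(j)|^\alpha\le K^\alpha$. Their laws are unknown and may differ. The *symmetric class* also requires each law to be symmetric. Throughout, $\alpha\ge2$ and $K\ge K_\alpha$, where $K_\alpha$ is a sufficiently large constant depending on $\alpha$.

**Definition 2** (Minimax testing rate). Let $\mathcal R_\Sigma(\rho)$ be the infimum over tests of the worst-case Type I error plus the worst-case Type II error. We write $v^*_\Sigma\lesssim v$ if, for every $\varepsilon>0$, there is a constant $C$ such that $\mathcal R_\Sigma(\rho)\le\varepsilon$ when $\rho^2\ge Cv$. We write $v^*_\Sigma\gtrsim v$ if there is a constant $c>0$ such that $\mathcal R_\Sigma(\rho)\ge1/2$ when $\rho^2\le cv$.

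Put $\lambda:=\log\log(8n)$ and $L:=\log(e+p\lambda/s^2)$. For $\Sigma=I$ and Gaussian noise, Liu et al. (2021, Theorem 1) proved that the rate is
$$v_{\rm G}:=\lambda+\min\{sL,\sqrt{p\lambda}\}.$$
For $\Sigma=I$ and the class in Definition 1, Li et al. (2023) placed the rate between $h(s)+\lambda$ and $h(s)\lambda$ for $s$ above an absolute constant, where
$$h(s):=\min\{s(p/s)^{2/\alpha},\ p^{(1/2)\vee(2/\alpha)}\}.$$
For bounded $s$, heavy tails thus turn $\log p$ into $p^{2/\alpha}$. In their discussion, Li et al. suggest model (1), remark that their dense results extend to it, and leave a full study open. We ask how far the term $h(s)$ can be improved in this model.

### 1.1 Main results and outline

Section 2 shows that every $\Sigma$ satisfies
$$v_{\rm G}\lesssim v^*_\Sigma\lesssim v_{\rm G}+h(s),$$
and that $\Sigma=I$ attains the upper end.

Our main example, in Section 3, shows that a typical $\Sigma$ attains the lower end. Fix eigenvalues for $W$ whose variance is bounded below, and draw the eigenvectors from Haar measure. With probability at least $1-1/p$,
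$$v^*_\Sigma\asymp v_{\rm G}\qquad\text{for all }\alpha\ge2,\ n\ge2\text{ and }s\le cp.\tag{2}$$
A single polynomial-time test attains (2) without knowing $\alpha$ or $K$. For $\alpha=2$ and bounded $s$, the dependence on the dimension drops from $p$ to $\log p$.

We then determine how much correlation is needed. Let $\eta=\|W-I\|$ and define
$$h(s,\eta):=\min\Bigl\{h(s),\ \frac{s}{\eta^2}\,\varphi\Bigl(\frac{p\eta^\alpha}{s^2}\Bigr)\Bigr\},\qquad 
\varphi(R):=\begin{cases}R^{2/(2+\alpha)},&R<1,\\ \log(eR),&R\ge1,\end{cases}$$
with $h(s,0):=h(s)$. For $\alpha\ge4$, every $\Sigma$ satisfies $v^*_\Sigma\gtrsim v_{\rm G}+h(s,\eta)$. Suppose that the eigenvalues of $W$ have mean one and variance of order $\eta^2$. Then typical eigenvectors attain this bound for every $s$ in the symmetric class. In the full class, they attain it on a range that includes all $s\le p^{1/4}$ and all $s\le(p\eta^\alpha)^{1/2}$.

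Section 4 shows that the effect also occurs for familiar stationary covariances. Table 1 collects the rates for $s=1$.

| Covariance | Minimax rate |
|---|---|
| Identity | $p^{2/\alpha}+\lambda$ |
| Circulant nearest-neighbour simultaneous autoregression | $p^{2/(3\alpha)}+\lambda$ |
| Circulant AR(1) | $\lesssim p^{\epsilon}+\lambda$ for every $\epsilon>0$ |
| Generic, $\eta\ge p^{-1/\alpha}$, $\alpha\ge4$ | $\eta^{-2}\log(ep\eta^\alpha)+\lambda$ |
| Generic, $\eta\asymp1$ | $\log(ep)+\lambda$ |

*Table 1: Rates for a change in one coordinate. "Generic" refers to Condition 1. With Gaussian noise, every row would be $\log(ep)+\lambda$.*

The reason is simple. After whitening, an outlier occupies one coordinate. A change in coordinate $j$ becomes a multiple of the $j$th column of $W$, which is a spike together with an *echo* in the other coordinates. Heavy-tailed noise imitates the spike easily, but rarely produces the matching echo. The gain does not come from lighter marginal tails, since each observed coordinate contains its own $\xi_t(j)$ with weight at least $\kappa$.

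### 1.2 Relation to existing literature

The closest work is Li et al. (2023). Their lower bounds, like those of Comminges et al. (2021), hide the signal in the noise and then compensate for the added variance. We use that idea too, and additionally control the information in the echo. The online theory of Tang et al. (2026) also assumes independent coordinates. Yu and Chen (2022) and Jiang et al. (2023) allow dependence and heavy tails, but their near-optimal guarantees concern changes far from the endpoints.

For Gaussian noise, Hall and Jin (2010) exploited the spreading of a spike under whitening to improve the constant in the detection boundary. Liu et al. (2021) and Kotekal and Gao (2021) showed that equicorrelation can improve the order of the rate when $\Sigma$ is nearly singular. In our setting the condition number is bounded, yet the order improves by a power of $p$.

That incoherence separates sparse signals from sparse errors is a familiar principle (Donoho and Huo, 2001; Candès and Tao, 2005). Minsker et al. (2022) use it for sparse regression with heavy-tailed errors and a sub-Gaussian design. Our design $W$ is not incoherent, since its diagonal entries are of constant order. Its incoherent part may be arbitrarily weak, and the rate $h(s,\eta)$ comes from using both parts together.

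Several ingredients of our tests are borrowed. These are the dyadic windows of Liu et al. (2021), diagonal deletion (Chen and Qin, 2010; Ingster et al., 2010), projection on a direction learned from held-out data (e.g. Kim and Ramdas, 2020), and the median of means (see Lugosi and Mendelson, 2019).

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For $S\subseteq[p]$, let $\Pi_S$ be the coordinate projection and $u_S:=\Pi_Su$. The matrix $A^\circ$ is $A$ with its diagonal set to zero. Unless stated otherwise, constants depend only on $\alpha,K,\kappa$ and $\varepsilon$. The letter $a$ denotes a sufficiently large tuning constant.

## 2 Testing under a general covariance matrix

### 2.1 Reduction to one observation

Heavy tails matter only for changes near an endpoint. We isolate this difficulty in a problem with one observation,
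$$Y=\mu+\Sigma^{1/2}\zeta,\qquad y:=WY=\delta+\zeta,\qquad\delta:=W\mu.\tag{3}$$
Here $\|\mu\|_0\le s$, and $\zeta$ has independent entries with mean zero, variance one and $\mathbb E|\zeta_j|^\alpha\le K_1$. The constant $K_1$ depends only on $\alpha$ and $K$, and equals one if $\alpha=2$. In the symmetric class, the $\zeta_j$ are symmetric.

**Definition 3.** A test $\psi(Y,J)$, which also receives a set $J\subseteq[p]$, has *local rate* $v$ if the following holds. For every $\varepsilon>0$, its tuning constants and a constant $C$ can be chosen so that, for every deterministic $J$:

1. $\mathbb P(\psi=1)\le\varepsilon(|J|/p+1/L)$ when $\mu=0$;
2. $\mathbb P(\psi=0)\le\varepsilon$ when $\|\mu\|^2\ge Cv$ and $\|\mu_J\|^2\ge\|\mu\|^2/2$.

**Proposition 1.** *If some test has local rate $v$, then $v^*_\Sigma\lesssim v_{\rm G}+v$. The reduction takes polynomial time and does not use $\alpha$ or $K$.*

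### 2.2 Testing for dense and sparse signals

With $\alpha':=(\alpha/2)\wedge2$, consider
$$\psi_1:=\mathbb 1\bigl\{\|Y_J\|^2-\operatorname{tr}(\Pi_J\Sigma)>ap^{1/\alpha'}\bigr\},\qquad
\psi_2:=\mathbb 1\Bigl\{\sum_{j\in J}|Y_j|^\alpha>ap\Bigr\}.$$

**Theorem 2.** *The tests $\psi_1$ and $\psi_2$ have local rates $p^{1/\alpha'}$ and $s(p/s)^{2/\alpha}$, respectively. Hence $v^*_\Sigma\lesssim v_{\rm G}+h(s)$ for every $\Sigma$.*

### 2.3 Lower bounds

A change is hard to detect if its echo is weak, or if the echo can be cancelled by changing a few more coordinates. The next theorem covers both possibilities.

**Theorem 3.** *Every $\Sigma$ satisfies $v^*_\Sigma\gtrsim v_{\rm G}$. Suppose further that $M\in\mathbb R^{p\times p}$ has at most $k\le s$ non-zero entries in each column, and that $\|WM-I\|\le\eta\le1/2$. Then*
$$v^*_\Sigma\gtrsim\begin{cases}h(\lfloor s/k\rfloor,\eta),&\alpha\ge4,\\ p^{2/\alpha}\wedge\eta^{-2},&2\le\alpha<4.\end{cases}$$
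*These bounds also hold in the symmetric class.*

Taking $W=M=I$ gives $v_I^*\asymp v_{\rm G}+h(s)$, so independence is least favourable. Taking $M=W^{-1}$ shows that, for $\alpha<4$ and $s=p$, no covariance removes the term $p^{2/\alpha}$.

## 3 Testing under generic spatial correlation

In this section $p\ge3$, and we rescale the data so that $\operatorname{tr}W=p$. We assume that
$$W=I+\eta H,\qquad\eta>0,\qquad\|H\|=1,\qquad c_H:=\frac{\|H\|_{\rm F}^2}{3p}\ge\frac\kappa3.\tag{4}$$
This restricts only the eigenvalues of $W$, and it implies $\eta\le1/\kappa$. If their variance is bounded below, then (4) and $\eta\ge\kappa$ both hold after decreasing $\kappa$.

Let $I_1,I_2,I_3$ be the residue classes of $[p]$ modulo 3, with projections $\Pi_1,\Pi_2,\Pi_3$. For a large absolute constant $C_0$, set
$$\omega_k:=C_0\sqrt{k\log(ep/k)/p}.$$

**Condition 1.** Equation (4) holds. Moreover, for all $k\in[p]$, all $k$-sparse unit vectors $u,v$ and all $l\in[3]$,
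$$|u^\top Hv|\le\omega_k,\qquad|u^\top H\Pi_lHv-c_Hu^\top v|\le\omega_k .$$

**Proposition 4.** *Let $D$ be a diagonal matrix satisfying the assumptions on $W$ above, including (4). If $U$ is a Haar orthogonal matrix, then $W=UDU^\top$ satisfies Condition 1 with probability at least $1-1/p$.*

Under Condition 1, every off-diagonal entry of $W$ is $O(\eta\sqrt{\log(p)/p})$. The echo is therefore visible only after aggregating many coordinates.

### 3.1 Testing for dense signals

The test $\psi_1$ needs four moments to reach $\sqrt p$, because it contains squares of noise entries. The echo allows us to use only products of distinct entries:
$$\psi_3:=\mathbb 1\{y^\top H^\circ y>a\sqrt{pL}\}.$$

**Proposition 5.** *Assume Condition 1, $\eta\ge\kappa$ and $s\le c_1p$, where $c_1>0$ is a small constant depending only on $\kappa$. Then $\psi_3$ has local rate $\sqrt{pL}$ for every $\alpha\ge2$.*

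### 3.2 Testing for sparse signals

There is only one observation, so we split its coordinates into three independent parts. We describe each test for the ordering $(I_1,I_2,I_3)$. It is run for all three cyclic orderings and rejects if any run rejects. Define
$$R:=\frac{p\eta^\alpha}{s^2},\qquad z:=H\Pi_2y,\qquad V_j:=\sum_{i\in I_2}H_{ij}^2y_i^2 .$$
The variable $z_j$ measures the echo of coordinate $j$, and $V_j$ serves to normalise it.

Suppose first that $R\ge1$, and put $x:=\log(eR)$. We select the coordinates that show both a spike and an echo,
$$S:=\{j\in J\cap I_1:\ |y_j|>a/\eta,\ \ z_j^2>9x(V_j+4)\},$$
and then look for their echoes again in $I_3$:
$$\psi_4:=\mathbb 1\{|S|>s^2\}\vee\mathbb 1\{y^\top A^\circ y>s\},\qquad A:=\Pi_3H\Pi_SH\Pi_3 .$$

**Proposition 6.** *Assume Condition 1, $R\ge1$ and $s^2\le c_2p$, where $c_2>0$ is a small constant depending only on $\alpha$ and $\kappa$. If $\eta\ge\kappa$ or $\alpha\ge4$, then $\psi_4$ has local rate $s\eta^{-2}\log(eR)$.*

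When $R<1$, individual echoes are too weak to be seen. We add them up instead, with signs and weights supplied by the spikes. Let
$$\gamma:=\{p/(s\eta)^2\}^{1/(2+\alpha)},\qquad\text{so that}\qquad s\gamma^2=s\eta^{-2}\varphi(R).$$
With the soft-thresholding function $f(u):=\operatorname{sgn}(u)(|u|-a\gamma)_+$, set
$$\psi_5:=\mathbb 1\Bigl\{\sum_{j\in J\cap I_1}f(y_j)z_j>\eta s\gamma^2\Bigr\}.$$

**Proposition 7.** *Assume Condition 1, $\alpha\ge4$, $R<1$ and $s\gamma^2\le h(s)$. If the noise is symmetric or $s\le\gamma^{\alpha-2}$, then $\psi_1\vee\psi_5$ has local rate $s\gamma^2$.*

### 3.3 Minimax optimality

**Theorem 8.** *Assume Condition 1 and $\eta\ge\kappa$. For all $\alpha\ge2$, $n\ge2$ and $s\le c_1p$,*
$$v^*_\Sigma\asymp v_{\rm G}.$$
*The rate is attained by a polynomial-time test that does not depend on $\alpha$ or $K$. If $\alpha\ge4$, then $v^*_\Sigma\asymp v_{\rm G}$ for every $s\in[p]$.*

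For $\alpha<4$, some restriction on $s$ is necessary, by the remark after Theorem 3. In this range sparsity is useless under independence, whereas here even $s=\lfloor c_1p\rfloor$ reduces $p^{2/\alpha}$ to $\sqrt p$.

**Theorem 9.** *Assume Condition 1 and $\alpha\ge4$. In the symmetric class, for all $n\ge2$ and $s\in[p]$,*
$$v^*_\Sigma\asymp v_{\rm G}+h(s,\eta).$$
*The same holds in the full class whenever*
$$s\le(p\eta^\alpha)^{1/2}\vee(p/\eta^2)^{(\alpha-2)/(3\alpha-2)}.\tag{5}$$
*Inequality (5) holds for every $\eta$ if $s\le p^{(\alpha-2)/(3\alpha-4)}$, and in particular if $s\le p^{1/4}$.*

The lower bound in Theorem 9 does not use Condition 1. Thus, in the stated ranges, generic matrices are the most favourable among all those with the same value of $\|W-I\|$. For $s=1$, the term $p^{2/\alpha}$ persists until $\eta\asymp p^{-1/\alpha}$. Beyond this point it becomes $\eta^{-2}\log(ep\eta^\alpha)$, so a polynomially small perturbation of the identity already gives a polynomial gain.

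## 4 Testing under stationary spatial correlation

Let $b=(b_l)_{l\in\mathbb Z}$ be a real, symmetric, summable sequence with $\hat b(\vartheta):=\sum_lb_le^{\mathrm il\vartheta}\in[\kappa,1/\kappa]$. Let
$$W_{ij}=\sum_{l\equiv i-j\ (\mathrm{mod}\ p)}b_l .$$
Then $\Sigma$ is the circulant covariance with spectral density $\hat b^{-2}$. The relevant quantity is the fewest coordinates that an $s$-sparse change can occupy after whitening:
$$d_s:=\min\{\|b*\mu\|_0:\ \mu\in\mathbb R^{\mathbb Z},\ 1\le\|\mu\|_0\le s\}\in\{1,2,\dots,\infty\}.$$

**Theorem 10.** *Fix $b$ and $s$, and allow constants to depend on them. If $d_s<\infty$, then*
$$v^*_\Sigma\asymp p^{2/(\alpha d_s)}+\lambda .$$
*If $d_s=\infty$, then $v^*_\Sigma\lesssim p^\epsilon+\lambda$ for every fixed $\epsilon>0$.*

In effect, correlation multiplies the number of moments by $d_s$.

**Corollary 11.** *Let $\alpha\ge2$, and allow constants to depend on the parameter $\beta$ below.*

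*(a) For the simultaneous autoregression $\hat b(\vartheta)=1-2\beta\cos\vartheta$ with $0<|\beta|<1/2$, we have $d_s=3$ for every $s$.*

*(b) For the AR(1) model $\hat b(\vartheta)=|1-\beta e^{\mathrm i\vartheta}|/\sqrt{1-\beta^2}$ with $0<|\beta|<1$, we have $d_s=\infty$ for every $s$.*

*(c) In both models, $v^*_\Sigma\gtrsim v_{\rm G}+h(s)/\log p$ when $p\ge2$ and $s\ge C\log p$.*

These short-range correlations give a polynomial gain at every fixed sparsity, but at most a logarithmic gain once $s$ exceeds a multiple of $\log p$.

## 5 Discussion

Within model (1), the polynomial cost of heavy tails is the worst case over covariance matrices. For a typical matrix of fixed correlation strength, it is absent whenever $s\le c_1p$. We close with the limits of our results.

**Remaining regimes.** For asymmetric noise outside (5), we have not shown that $h(s,\eta)$ is always attainable. For $\alpha<4$, we have not determined the rate when $\eta\to0$ or when $c_1p<s<p$.

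**The role of the model.** The gain needs independence after whitening, and does not follow from the covariance alone. Adding independent $N(0,\Sigma-\kappa^2I)$ noise to $\kappa\xi_t$ also gives covariance $\Sigma$, but cannot make the independent problem easier.

**Unknown covariance.** Our tests use $\Sigma$. It would be useful to know how long the series must be before an estimate can replace it.

# Appendices

Appendix A proves the upper bounds, and Appendix B proves the lower bounds and the optimality theorems. Appendix C treats stationary covariances. Auxiliary results are in Appendix D.

"With high probability" means with probability as close to one as required, once first $a$ and then the signal constant $C$ are taken large enough.

We use two classical inequalities for independent centred variables $U_i$. Rosenthal's inequality implies $\mathbb E|\sum w_iU_i|^\alpha\le C_\alpha\|w\|^\alpha\max_i\mathbb E|U_i|^\alpha$ for $\alpha\ge2$. The von Bahr–Esseen inequality states that $\mathbb E|\sum U_i|^q\le2\sum\mathbb E|U_i|^q$ for $1\le q\le2$. Also, for symmetric $A$, direct expansion in (3) gives
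$$\mathbb E(y^\top A^\circ y)=\delta^\top A^\circ\delta,\qquad\operatorname{Var}(y^\top A^\circ y)=4\|A^\circ\delta\|^2+2\|A^\circ\|_{\rm F}^2.\tag{6}$$

## A Proofs of upper bound results in Sections 2 and 3

### A.1 Proof of Proposition 1

The vectors $Z_i:=(X_i-X_{n+1-i})/\sqrt2$, $i\le n/2$, are independent with covariance $\Sigma\preceq\kappa^{-2}I$. For each power of two $t\le n/2$ we run a test on $Z_1,\dots,Z_t$, and we reject if any of these tests rejects.

Under $\mathrm H_0$, all the $Z_i$ are centred. Under $\mathrm H_1$, we consider only the $t$ with $t\le t_0\wedge(n-t_0)<2t$. Then $Z_1,\dots,Z_t$ have a common $s$-sparse mean $\nu$, with $t\|\nu\|^2\ge\rho^2/4$.

The screening sets $S$ and $J$ below are used only when $s^2<p\lambda$, in which case $sL\lesssim v_{\rm G}$. Otherwise we take $S=J=[p]$, and we have $L<2$.

*Long windows: $t=2^m\ge8L$.* Split the window into quarters, and discard remainders when forming equal groups.

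- Divide the first quarter into $G=\lceil L\rceil$ groups. Let $S$ contain the coordinates at which at least half of the group means exceed $a\sqrt{L/t}$ in absolute value.
- Let $u$ be the mean of the second quarter, restricted to $S$.
- Divide the third quarter into $G'=\lceil\log(m+2)\rceil\le3\lambda$ groups. Reject if at least half of the group means have inner product with $u$ greater than $a\sqrt{G'/t}\,\|u\|$.

The group sizes are at least $t/(16L)$ and $t/(8G')$, respectively. By Chebyshev's inequality, each group statistic deviates from its mean by more than its threshold with probability at most $q:=16/(\kappa a)^2$. In the last step this holds conditionally on $u$.

**Null term.** The rejection probability is at most $(4q)^{G'/2}$. The sum over $m$ is arbitrarily small for large $a$.

**Alternative term.** Suppose first that screening is used. If $\nu_j=0$, then $\mathbb P(j\in S)\le(4q)^{G/2}\le e^{-L}$. If $|\nu_j|>2a\sqrt{L/t}$, then $\mathbb P(j\notin S)\le2q$ by Markov's inequality. Hence
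$$\mathbb E|S|\le s+s^2/\lambda,\qquad\mathbb E\|\nu_{S^c}\|^2\le4a^2sL/t+2q\|\nu\|^2 .$$
With or without screening, it follows that $\lambda\mathbb E|S|\lesssim v_{\rm G}^2$, and that $\|\nu_S\|^2\ge\frac34\|\nu\|^2$ with high probability.

Put $w:=t\|\nu\|^2\ge Cv_{\rm G}/4$. Given $S$, the variable $\langle u,\nu\rangle$ has mean $\|\nu_S\|^2$ and variance at most $4\|\nu\|^2/(\kappa^2t)$. Also, $t\mathbb E\|u\|^2\le w+4\kappa^{-2}\mathbb E|S|$. With high probability, therefore, $\langle u,\nu\rangle\ge\|\nu\|^2/2$ and
$$\frac{t\langle u,\nu\rangle^2}{\|u\|^2}\gtrsim\frac{w^2}{w+v_{\rm G}^2/\lambda}.$$
For large $C$, the left side then exceeds $4a^2G'$. On this event, the test accepts with conditional probability at most $2q$.

*Short windows: $t<8L$.* For $t=1$, take $Y=Z_1$ and $J=[p]$. For $t\ge2$, let $Y'$ and $Y$ be the sums over the two halves of the window, divided by $\sqrt{t/2}$. Put $J=\{j:|Y_j'|>\sqrt L/\kappa\}$. In both cases apply $\psi(Y,J)$. The set $J$ is independent of $Y$, and $Y$ has the form (3) by Rosenthal's inequality.

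**Null term.** There are at most $\log_2(8L)\le3L$ short windows with $t\ge2$. With screening, each has $\mathbb E|J|\le p/L$. Without screening, there are at most four short windows in all. In either case, the total rejection probability is at most $8\varepsilon$.

**Alternative term.** We have $\|\mu\|^2\ge\rho^2/8$. With screening, $\mathbb E\|\mu_{J^c}\|^2\le2s(L+1)/\kappa^2\lesssim v_{\rm G}$. Thus $\|\mu_J\|^2\ge\|\mu\|^2/2$ with high probability, and Definition 3 applies. Since $\varepsilon$ is arbitrary, the result follows. ∎

### A.2 Proof of Theorem 2

With $A=\Sigma^{1/2}\Pi_J\Sigma^{1/2}$, the statistic in $\psi_1$ equals
$$\|\mu_J\|^2+2\mu_J^\top\Sigma^{1/2}\zeta+\sum_iA_{ii}(\zeta_i^2-1)+\zeta^\top A^\circ\zeta .$$
We have $\sum_iA_{ii}^{\alpha'}+\|A\|_{\rm F}^2\lesssim|J|$. By the von Bahr–Esseen inequality and (6), the sum of the last two terms exceeds $ap^{1/\alpha'}$ in absolute value with probability $O(|J|/(ap))$.

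**Null term.** The preceding bound controls $\psi_1$. Rosenthal's inequality gives $\mathbb E|Y_j|^\alpha\lesssim1$, so Markov's inequality gives the same bound for $\psi_2$.

**Alternative term.** The linear term above has variance $O(\|\mu\|^2)$. Hence $\psi_1$ rejects with high probability if $\|\mu\|^2\ge Cp^{1/\alpha'}$.

Now let $T=J\cap\operatorname{supp}\mu$ and suppose that $\|\mu\|^2\ge Cs(p/s)^{2/\alpha}$. Since $\mathbb E\|(Y-\mu)_T\|^2\le s/\kappa^2$, we have $\|Y_T\|\ge\|\mu\|/2$ with high probability. Hölder's inequality then gives
$$\sum_{j\in T}|Y_j|^\alpha\ge s^{1-\alpha/2}\|Y_T\|^\alpha>ap.\qquad∎$$

### A.3 Proof of Proposition 5

**Null term.** By (6), the rejection probability is at most $2/(a^2L)$.

**Alternative term.** We have $WHW=H+\eta H^2+\eta HWH\succeq H+\eta H^2$. Condition 1 gives $|H_{ii}|\le\omega_s$, and hence
$$\delta^\top H^\circ\delta\ge\{3\eta(c_H-\omega_s)-\omega_s-\kappa^{-2}\omega_s\}\|\mu\|^2\ge\kappa^2\|\mu\|^2/2$$
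for small $c_1$. By (6), the variance is at most $16\kappa^{-2}\|\mu\|^2+2p$. Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Proposition 6

We first record three consequences of Condition 1. If $s\vee|F|\le k\le p$, then
$$\|(\delta-\mu)_F\|\le\eta\omega_k\|\mu\|,\qquad
\|(H\Pi_l\delta-c_H\eta\mu)_F\|\le(1+\eta)\omega_k\|\mu\|,\qquad
\max_i\sum_{j\in F}H_{ij}^2\le\omega_k^2.\tag{7}$$

Put $\omega:=\omega_{s^2}$ and $u:=s^2/p\le c_2$. Then $x\omega^2\lesssim u\log^2(e/u)$. Either $\eta\ge\kappa$, or $\alpha\ge4$ and $R\ge1$ give $\eta^2\ge\sqrt u$. By decreasing $c_2$, we can therefore make $\sqrt x\,\omega/\eta$ smaller than any prescribed constant.

**Null term.** For $j\in I_1$, the variable $y_j$ is independent of $(z_j,V_j)$. Lemma 13 gives
$$\mathbb E|S|\le|J|\cdot K_1(\eta/a)^\alpha\cdot4e^{-x}\le2K_1a^{-\alpha}s^2|J|/p .$$
The set $S$ is independent of $\Pi_3y$, and $\|A\|_{\rm F}^2\le|S|$. By Markov's inequality and (6), each run rejects with probability at most $3\mathbb E|S|/s^2$.

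**Alternative term.** For one of the three orderings, the set $T:=\operatorname{supp}\mu\cap J\cap I_1$ satisfies $\|\mu_T\|^2\ge\|\mu\|^2/6$. Let $T_1$ and $T_2$ contain the indices in $T$ that fail the first and second inequalities defining $S$, respectively. By (7),
$$\begin{aligned}
\|\mu_{T_1}\|&\le a\sqrt s/\eta+\eta\omega\|\mu\|+\|\zeta_T\|,\\
c_H\eta\|\mu_{T_2}\|&\le3\sqrt x\Bigl(4s+\sum_{j\in T}V_j\Bigr)^{1/2}+(1+\eta)\omega\|\mu\|+\|(H\Pi_2\zeta)_T\|,\\
\sum_{j\in T}V_j&\le2\omega^2\|\delta\|^2+2\sum_{j\in T}\sum_iH_{ij}^2\zeta_i^2 .
\end{aligned}$$
Each of $\|\zeta_T\|^2$, $\|(H\Pi_2\zeta)_T\|^2$ and the last double sum has mean at most $s$. With high probability, therefore,
$$\|\mu_{T\setminus S}\|\le C_\kappa\frac{\sqrt x\,\omega}{\eta}\|\mu\|+C'\frac{\sqrt{sx}}\eta ,$$
where $C_\kappa$ depends only on $\kappa$. For small $c_2$ and $\|\mu\|^2\ge Csx/\eta^2$, this implies $\|\mu_S\|\ge\|\mu\|/3$.

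Condition on such a set $S$. If $|S|>s^2$, the test rejects. Otherwise (7) gives
$$g:=\delta^\top A\delta=\|(H\Pi_3\delta)_S\|^2\ge(c_H\eta\|\mu\|/4)^2,\qquad\sum_iA_{ii}\delta_i^2\le\omega^2\|\delta\|^2\le g/2 .$$
Since $0\preceq A\preceq I$, we also have $\|A^\circ\delta\|^2\le3g$. By (6), $y^\top A^\circ y$ has mean at least $g/2$ and variance at most $12g+2s^2$. The ratio $g/s$ is arbitrarily large for large $C$, so the test rejects with high probability. ∎

### A.5 Proof of Proposition 7

The relations $p=s^2\eta^2\gamma^{2+\alpha}$ and $s\gamma^2\le h(s)$ give
$$(\eta s\gamma^2)^2=p\gamma^{2-\alpha},\qquad\eta^2s\gamma^2\ge1,\qquad\gamma^{\alpha-2}\ge\eta^{-2}\ge\kappa^2.\tag{8}$$
Combining each of the two bounds on $\eta^{-2}$ with $s\gamma^2\le\sqrt p$ yields
$$\frac s{p\eta^2}\le\min\{\gamma^{-2},\ \gamma^{\alpha-4}p^{-1/2}\}\le p^{-1/(\alpha-2)}.\tag{9}$$
Let $u:=f(y)_{J\cap I_1}$, with $f$ applied coordinatewise. The statistic in $\psi_5$ is $\langle u,z\rangle$, and $u$ is independent of $z$.

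**Null term.** Since $\mathbb Ef(\zeta_j)^2\le K_1(a\gamma)^{2-\alpha}$, equation (8) gives
$$\mathbb E\langle u,z\rangle^2\le\mathbb E\|u\|^2\le K_1a^{2-\alpha}(\eta s\gamma^2)^2|J|/p .$$
Markov's inequality gives the required level.

**Alternative term.** By Theorem 2, $\psi_1$ handles $\|\mu\|^2\ge C_1\sqrt p$ for some constant $C_1$. We may thus assume that $Cs\gamma^2\le\|\mu\|^2\le C_1\sqrt p$. Since $\gamma\gtrsim1$, a large $C$ forces $p$ to be large. Choose the ordering and the set $T$ as in A.4.

Put $m:=H\Pi_2\delta$, so that $\|m\|\le\|\mu\|/\kappa$. Because $f$ is 1-Lipschitz and the entries of $u$ are independent,
$$\operatorname{Var}\langle u,z\rangle\le\|m\|^2+\mathbb E\|u\|^2\lesssim\|\mu\|^2+(\eta s\gamma^2)^2.\tag{10}$$
Write $\mathbb Eu=u^0+w$, where $u^0:=\mathbb Ef(\zeta)_{J\cap I_1}$. The mean of the statistic is $\langle w,m\rangle+\langle u^0,m\rangle$.

For $j\in J\cap I_1$, we have $|w_j|\le|\delta_j|$ and $|w_j-\delta_j|\le2a\gamma$. By (7) and (9),
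$$\langle w,\mu\rangle\ge\|\mu_T\|^2-\|\mu\|\bigl(2a\gamma\sqrt s+\eta\omega_s\|\mu\|\bigr)\ge\|\mu\|^2/7 .$$

Let $F:=\operatorname{supp}\mu\cup\{j:|\delta_j|>\gamma\}$. Since $\|\delta-\mu\|\le\eta\|\mu\|$, we have $|F|\le k:=\lfloor s+\eta^2\|\mu\|^2/\gamma^2\rfloor$. By (9) and the upper bound on $\|\mu\|$, we have $k/(p\eta^2)\lesssim p^{-1/(\alpha-2)}$. Hence $\omega_k/\eta\to0$ uniformly as $p\to\infty$. For $j\notin F$,
$$|w_j|\le|\delta_j|\,\mathbb P\{|\zeta_j|>(a-1)\gamma\}\le\frac{|\delta_j|}{(a-1)^2\gamma^2},$$
and $\|\delta_{F^c}\|\le\eta\|\mu\|$. Using (7) on $F$ and the Cauchy–Schwarz inequality on $F^c$, we obtain
$$\langle w,m\rangle\ge\Bigl\{\frac{c_H\eta}7-\frac{(1+\eta)\omega_k}\kappa-\frac\eta{\kappa(a-1)^2\gamma^2}\Bigr\}\|\mu\|^2\ge\frac{c_H\eta}8\|\mu\|^2 .$$

For symmetric noise, $u^0=0$. Otherwise $s\le\gamma^{\alpha-2}$, and
$$\|u^0\|^2\le K_1^2p\gamma^{2-2\alpha}=K_1^2\eta^2s^2\gamma^{4-\alpha}\le K_1^2\eta^2\|\mu\|^2/C .$$
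In both cases the mean is at least $c_H\eta\|\mu\|^2/9$ for large $C$. By (8), this is an arbitrarily large multiple of both $\|\mu\|$ and $\eta s\gamma^2$. The result follows from (10) and Chebyshev's inequality. ∎

## B Proofs of lower bound and optimality results

### B.1 Proof of Theorem 3

Gaussian noise with covariance $\Sigma$ can be obtained from Gaussian noise with covariance $\kappa^2I$ by adding independent noise. The Gaussian lower bound of Liu et al. (2021, Proposition 3) therefore gives $v^*_\Sigma\gtrsim v_{\rm G}$. The other bounds rest on the next lemma.

**Lemma 12.** *Let $M$, $k$ and $\eta$ be as in Theorem 3. Let $r\le s/k$ be a positive integer, let $\gamma\ge1$, and put $x=\eta^2\gamma^2$. There is an absolute constant $c_0>0$ such that $v^*_\Sigma\gtrsim r\gamma^2$ in the symmetric class if either*

*(i) $r^2\gamma^\alpha e^{2x}\le c_0p$; or*

*(ii) $r\ge100$, $x\le1$, $r\gamma^\alpha\le c_0p$, $r\gamma^2\le c_0\sqrt p$ and $r^2\gamma^\alpha x\le c_0p$.*

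*Proof.* Under both hypotheses, let $\theta_t=0$ and $\xi_t\sim N(0,I)$ for $t\ge2$. Only $WX_1$ is then informative. Under the null, $\theta_1=0$. Under the alternative, $\theta_1=\gamma M\tau$ for a random $\tau\in\{-1,0,1\}^p$. If $r/4\le\|\tau\|_0\le r$, this change is $s$-sparse. Its squared normalised size is at least $\kappa^2r\gamma^2/32$, because $\|WM\tau\|\ge\|\tau\|/2$.

Put $q=\gamma^{-\alpha}/16$, and define a law on $\mathbb Z$ by
$$\pi(0)=1-q,\qquad\pi(m)=q2^{-|m|-1}\quad(m\ne0).$$
Its variance is $6q$. Since $\pi(m-1)\le2\pi(m)$ for $m\neq1$,
$$\sum_m\frac{\pi(m-1)^2}{\pi(m)}\le\frac4q+2\le66\gamma^\alpha.\tag{11}$$
Let $N\sim\pi^{\otimes p}$ and $g\sim N(0,I)$ be independent, and put $\sigma^2=1-6q\gamma^2\ge5/8$. The noise $\xi_1=\gamma N+\sigma g$ belongs to the symmetric class when $K_\alpha$ is large enough. With this noise and $B:=WM-I$, the alternative gives
$$WX_1=\gamma(\tau+N)+(\gamma B\tau+\sigma g).$$

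We now remove the geometry of $B$. For an independent standard Gaussian vector $g'$, consider the Markov kernel
$$u\mapsto (B/\eta)u+\sigma\{I-(B/\eta)(B/\eta)^\top\}^{1/2}g',$$
with $B/\eta:=0$ if $\eta=0$. It fixes $N(0,\sigma^2I)$ and maps $N(\eta\gamma\tau,\sigma^2I)$ to $N(\gamma B\tau,\sigma^2I)$. By data processing, we may replace $WX_1$ with the more informative pair
$$(\tau+N,\ \eta\gamma\tau+\sigma g).\tag{12}$$

*Case (i).* Use the same noise under the null. Take $r$ disjoint blocks of $\lfloor p/r\rfloor$ coordinates. Let $\tau$ indicate one uniformly chosen coordinate in each block, independently across blocks. By (11), the likelihood ratio of one shifted coordinate of (12) has second moment at most $66\gamma^\alpha e^{2x}$. Relative to $(N,\sigma g)$, we therefore have
$$1+\chi^2\le\Bigl(1+\frac{66\gamma^\alpha e^{2x}}{\lfloor p/r\rfloor}\Bigr)^r\le e^{132c_0}.$$
For small $c_0$, the total variation distance is below $1/2$.

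*Case (ii).* Let the $\tau_j$ be independent and symmetric, with $\mathbb P(\tau_j\ne0)=q':=r/(2p)\le q$. By Chebyshev's inequality, $\|\tau\|_0\in[r/4,r]$ except with probability $8/r\le0.08$.

Under the null, use the noise $\gamma(\tau+N)+\sigma_0g$, where $\sigma_0^2=\sigma^2-q'\gamma^2\ge1/2$. This noise also belongs to the symmetric class. By Pinsker's inequality, replacing $\sigma_0$ with $\sigma$ changes its law by at most $\sqrt p\,q'\gamma^2\le c_0$ in total variation.

It remains to compare (12) with $(\tau+N,\sigma g)$. Both have product laws. Let $\tau_1$ and $\tau_1'$ be conditionally independent copies given $\tau_1+N_1$. The $\chi^2$ divergence in one coordinate is
$$\mathbb Ee^{x\tau_1\tau_1'/\sigma^2}-1\le7x\sum_m\frac{\mathbb P(\tau_1\ne0,\ \tau_1+N_1=m)^2}{\mathbb P(\tau_1+N_1=m)}
\le7x\sum_m\frac{(2q'2^{-|m|})^2}{q2^{-|m|}/4}=\frac{336\,xq'^2}q .$$
The full divergence is thus at most $e^{1344c_0}-1$. For small $c_0$, the three errors sum to less than $1/2$. ∎

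Now let $\alpha\ge4$. Put $r=\lfloor s/k\rfloor$ and $\gamma^2=c\,h(r,\eta)/r$ for a small constant $c$. If $\gamma<1$, then $h(r,\eta)\lesssim s\wedge\sqrt p\le v_{\rm G}$, and there is nothing to prove. Otherwise we apply Lemma 12, noting that
$$r\gamma^\alpha\le c^{\alpha/2}p,\qquad r\gamma^2\le c\sqrt p .$$
For $\eta>0$, put $R=p\eta^\alpha/r^2$. Then $x\le c\varphi(R)$ and $r^2\gamma^\alpha/p=x^{\alpha/2}/R$.

- If $R\ge1$, then $x^{\alpha/2}e^{2x}/R\le\{c\log(eR)\}^{\alpha/2}(eR)^{2c}/R\le c_0$. Hence (i) holds.
- If $R<1$ or $\eta=0$, then $x\le c$ and $r^2\gamma^\alpha x/p\le c^{1+\alpha/2}$. Hence (ii) holds when $r\ge100$, and (i) holds when $r<100$.

For $\alpha<4$, take $r=1$ and $\gamma^2=c(p^{2/\alpha}\wedge\eta^{-2})$. Either $\gamma<1$ and the Gaussian bound suffices, or (i) holds. ∎

### B.2 Proofs of Theorems 8 and 9

For Theorem 8, the lower bound is in Theorem 3. For the upper bound, run all tests with $\alpha=2$, since that class contains all the others. We may assume that $c_2\le\kappa^2$.

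If $s^2\le c_2p$, then $R\ge1$, and Proposition 6 gives a local rate $O(sL)=O(v_{\rm G})$. If $s^2>c_2p$ and $s\le c_1p$, then $L\lesssim\lambda$, and Proposition 5 gives the local rate $\sqrt{pL}\lesssim v_{\rm G}$. Proposition 1 applies in both cases. Finally, if $\alpha\ge4$ and $s>c_1p$, then $h(s)\le\sqrt p\lesssim v_{\rm G}$, so Theorem 2 applies.

For Theorem 9, the lower bound follows from Theorem 3 with $M=I$ if $\eta\le1/2$. If $\eta>1/2$, it follows from $h(s,\eta)\lesssim sL\wedge\sqrt p\le v_{\rm G}$.

For the upper bound, Theorem 2 suffices if $h(s,\eta)=h(s)$ or $s^2>c_2p$. Otherwise combine Proposition 1 with Proposition 6 when $R\ge1$, and with Proposition 7 when $R<1$. The two alternatives in (5) are exactly $R\ge1$ and $s\le\gamma^{\alpha-2}$.

For the last assertion, $R<1$ implies $\eta\gamma<1$, and hence $\gamma^\alpha>p/s^2$. Thus $s\le\gamma^{\alpha-2}$ whenever $s^{3\alpha-4}\le p^{\alpha-2}$. ∎

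## C Proofs of results in Section 4

### C.1 Proof of Theorem 10

For fixed $s$, we have $\lambda\le v_{\rm G}\lesssim\lambda+\log(ep)$. Theorems 2 and 3 cover bounded $p$, so we assume that $p$ is large.

*Upper bound.* Fix a finite $d\le d_s$. We claim that some integer $w$ has the following property. If $p>2w$, $\mu$ is an $s$-sparse unit vector and $|\mu_j|\ge(2s)^{-1/2}$, then at least $d$ indices $i$ within cyclic distance $w$ of $j$ satisfy $|(W\mu)_i|\ge1/w$.

Suppose not, and take a counterexample for each $w$. Rotate it so that $j=0$, and extend it periodically to a sequence $\mu^{(w)}$ on $\mathbb Z$. A subsequence converges pointwise to some $\mu^\infty\ne0$. The limit is $s$-sparse because the periods diverge. By dominated convergence, $b*\mu^{(w)}\to b*\mu^\infty$ pointwise along this subsequence. The limit has at least $d$ non-zero entries, which contradicts the choice of $\mu^{(w)}$ for large $w$. This proves the claim.

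Our local test rejects if, for some $j\in J$, at least $d$ indices within distance $w$ of $j$ satisfy $|y_i|>ap^{1/(\alpha d)}$.

**Null term.** By independence, the rejection probability is at most $\{(2w+1)K_1a^{-\alpha}\}^d|J|/p$.

**Alternative term.** Some $j\in J$ satisfies $|\mu_j|\ge\|\mu\|/\sqrt{2s}$. If $\|\mu\|\ge2wap^{1/(\alpha d)}$, the claim and Chebyshev's inequality bound the acceptance probability by $d/a^2$.

The local rate is therefore $p^{2/(\alpha d)}$. Apply Proposition 1 with $d=d_s$, or with arbitrarily large $d$ if $d_s=\infty$.

*Lower bound.* Let $\mu^*$ attain $d=d_s<\infty$, scaled so that $\delta^*:=b*\mu^*$ has maximum absolute entry one. Both sequences are supported in a common interval of some length $w'$. Take $\lfloor p/w'\rfloor$ disjoint blocks of consecutive coordinates of this length. Under the alternative, $\theta_1$ is the copy of $\gamma\mu^*$ in a uniformly chosen block.

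Under both hypotheses, the entry of $\xi_1$ at position $i$ of each block is an independent copy of $\gamma\delta^*_iN_1+\sigma_ig_1$. Here $N_1$ and $g_1$ are as in Lemma 12, and $\sigma_i$ makes the variance one. All other noise is standard Gaussian, and all other means vanish.

After whitening, the change adds one to $d$ of the lattice variables. By (11) and data processing,
$$\chi^2\le(66\gamma^\alpha)^d/\lfloor p/w'\rfloor .$$
Taking $\gamma=cp^{1/(\alpha d)}$ with small $c$ completes the proof. ∎

### C.2 Proof of Corollary 11

Identify finitely supported sequences with Laurent polynomials in $z=e^{\mathrm i\vartheta}$.

(a) The polynomial $1-\beta(z+z^{-1})$ has two non-zero roots of different moduli. A monomial has no non-zero roots, and the non-zero roots of a binomial all have the same modulus. Every non-zero multiple therefore has at least three terms, and $b$ itself has exactly three.

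(b) If $\mu\ne0$ and $b*\mu$ were both finitely supported, then $(1-\beta z)(1-\beta/z)$ would be the square of a rational function. This is impossible, since its zero at $\beta$ is simple.

(c) In both models $1/\hat b$ is real-analytic, so its Fourier coefficients decay geometrically. Truncating them gives a circulant $M$ with $k\lesssim\log p$ non-zero entries per column and $\|WM-I\|\le1/p$. For $\alpha\ge4$, we have $h(r,1/p)=h(r)$ for all $r\in[p]$, and $h(\lfloor s/k\rfloor)\ge h(s)/(2k)$. For $\alpha<4$, we have $p^{2/\alpha}\wedge p^2=h(s)$. Theorem 3 gives the result. ∎

## D Auxiliary results

**Proof of Proposition 4.** Changing the sign of a column of $U$ does not change $H$, so we may take $U$ uniform on $SO(p)$. A 1-Lipschitz function on $SO(p)$, in the Frobenius metric, deviates from its mean by more than $r$ with probability at most $2e^{-cpr^2}$ (Vershynin, 2018, Theorem 5.2.7). For unit $u,v$, the functions $u^\top Hv$ and $u^\top H\Pi_lHv$ are 4-Lipschitz in $U$.

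Since $\operatorname{tr}H=0$, we have $\mathbb EH=0$, and concentration gives $\mathbb EH_{jj}^2=O(1/p)$. Permutation invariance gives
$$\mathbb EH_{ij}^2=\frac{3c_H-\mathbb EH_{jj}^2}{p-1},\qquad i\ne j.$$
By invariance under coordinate sign changes, $\mathbb E(H\Pi_lH)$ is diagonal. Its diagonal entries are therefore $c_H+O(1/p)$.

For each pair of supports of size $k$, take $1/4$-nets of the two unit spheres. The norm of a bilinear form is at most twice its maximum over these nets, and there are at most $(9ep/k)^{2k}$ pairs of net points in all. For large $C_0$, Condition 1 thus fails with probability at most
$$8\sum_{k=1}^p(9ep/k)^{2k}\exp\{-c'C_0^2k\log(ep/k)\}\le1/p.\qquad∎$$

The last lemma is a standard self-normalised bound. The symmetrisation argument is in the style of Panchenko (2003).

**Lemma 13.** *Let $\zeta_i$ be independent with mean zero and variance one, and let $\sum w_i^2\le1$. Put $z=\sum w_i\zeta_i$ and $V=\sum w_i^2\zeta_i^2$. For every $x\ge1$,*
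$$\mathbb P\{z^2>9x(V+4)\}\le4e^{-x}.$$

*Proof.* Let $(\zeta',z',V')$ be an independent copy. The event $\{|z'|\le2,\ V'\le4\}$ has probability at least $1/2$. On its intersection with $\{z^2>9x(V+4)\}$,
$$|z-z'|>2\sqrt{x(V+4)}\ge\Bigl\{2x\sum_iw_i^2(\zeta_i-\zeta_i')^2\Bigr\}^{1/2}.$$
The differences $\zeta_i-\zeta_i'$ are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability that $|z-z'|$ exceeds the last expression by $2e^{-x}$. Dividing by $1/2$ gives the claim. ∎
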